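# Harmony optimization by forgetting and time reversal: A short proof of the convergence of Gradient Symbolic Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tupper, Smolensky and Cho showed that the dynamics of Gradient Symbolic Computation, cooled at a logarithmic rate, finds the global maximum of Harmony. Their proof rests on a general annealing theorem for diffusions. We give a short direct proof whose only tools from stochastic calculus are Itô's formula and Girsanov's theorem. It yields an explicit cooling constant and a polynomial error bound that is uniform in the initial state. The same two lemmas give their fixed-temperature theorem, and a symmetry gives their sampling theorem. The annealing theorem was worded as convergence "with probability 1". We prove it as convergence in probability, which is what the original argument supports, and show that the almost-sure reading is false.

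## 1 Introduction: Why slow cooling finds the optimum

### 1.1 Earlier proofs and the context of this one

Gradient Symbolic Computation (GSC) represents symbol structures by a finite grid of points in a space of neural activations. It searches that space by noisy ascent of a function called *Harmony* (Smolensky, Goldrick, & Mathis, 2014). Tupper, Smolensky, and Cho (2018), henceforth TSC, gave the method its convergence theory. Their main result, Theorem 4.4, says that the temperature schedule $T(t)=c/\log t$ leads to the global maximum when $c$ is large. Their Theorems 4.1 and 4.2 concern equilibrium and sampling at a fixed temperature. They deduce these three results from, respectively, the annealing theorem of Chiang, Hwang, and Sheu (1987), the ergodicity criteria of Roberts and Tweedie (1996), and a Laplace expansion with remainder.

The difficulty lies in the annealing theorem, because the equilibrium distribution moves while the process is approaching it. The proofs known to us handle this in one of two ways.

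The first is to compare the process with one whose temperature is frozen over a long interval (Geman & Hwang, 1986; Chiang et al., 1987). This requires a mixing estimate, a bound on the error of freezing, and control of excursions toward infinity. Wang and Zhu (2026) give a recent version using reflected diffusions. Bras and Pagès (2021) give one using coupling and piecewise constant schedules, for potentials with bounded Hessian.

The second is to differentiate a distance from the current equilibrium and apply a low-temperature Poincaré or log-Sobolev inequality (Holley, Kusuoka, & Stroock, 1989; Miclo, 1992; Tang & Zhou, 2021). On $\mathbb R^N$ this also requires regularity of densities, together with moment bounds or localization (Fournier & Tardif, 2021).

### 1.2 The technical idea

The proof below needs no frozen process, functional inequality, regularity theory or moment bound for the dynamics. It has two steps.

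1. *Forgetting.* Harmony is quartic, so a bounded extra force can merge any two trajectories in a fixed time, however far apart they start. We may therefore pretend that the process was in equilibrium at an earlier time $s$.
2. *Domination.* Shift Harmony so that its maximum is zero. If the process is started from the *unnormalized* equilibrium measure and cooled, then its distribution stays above the current unnormalized equilibrium measure. The whole error caused by the changing temperature is thus bounded by the relative change in a normalizing constant.

The ingredients have precedents. The overall plan is that of the classical proofs for discrete-time chains (Geman & Geman, 1984), which use the contraction coefficient of Dobrushin (1956). The closest is that of Haario and Saksman (1991), who control the motion of the equilibrium by ratios of normalizing constants. Step 1 is the coupling by change of measure of Arnaudon, Thalmaier, and Wang (2006); see Da Prato, Röckner, and Wang (2009) for its use with dissipative drifts. Step 2 comes from the path-reversal identity of Crooks (1999), which also underlies the equality of Jarzynski (1997) and annealed importance sampling (Neal, 2001). Our contribution is to observe that the *sign* of the work term in this identity is all that the annealing theorem needs. Both steps are proved in full.

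Section 2 defines the model and previews the results. Section 3 records two elementary estimates. Section 4 proves the convergence theorems, Section 5 deduces that a finite computation suffices, and Section 6 discusses the scope of the method.

## 2 The model and a preview of results

With $F$ fillers and $R$ roles, a state is a vector $y=(y_{\varphi\rho})\in\mathbb R^N$, where $N=FR$. The *grid* $\mathcal G$ consists of the states in which, for each role $\rho$, one coordinate $y_{\varphi\rho}$ is $1$ and the others are $0$. Grammatical, quantization and total Harmony are

$$H(y)=\tfrac12y^TWy+b^Ty,$$

$$Q(y)=-\frac12\sum_\rho\Big(\sum_\varphi y_{\varphi\rho}^2-1\Big)^2-\frac12\sum_{\varphi,\rho}y_{\varphi\rho}^2(1-y_{\varphi\rho})^2,$$

$$\mathcal H_q=H+qQ,\qquad q>0.$$

We may take $W$ symmetric. Note that $Q\le0$, with equality exactly on $\mathcal G$. The GSC dynamics is

$$dy=\nabla\mathcal H_q(y)\,dt+\sqrt{2T(t)}\,dB,\qquad t\ge t_0,\tag{1}$$

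where $B$ is a standard Brownian motion in $\mathbb R^N$ and the *schedule* $T$ is positive and continuously differentiable. We write $\beta=1/T$. The transition kernel of (1) is $P_{s,t}$, so a distribution $\mu$ at time $s$ becomes $\mu P_{s,t}$ at time $t$. Put

$$U=\max\mathcal H_q-\mathcal H_q\ge0,\qquad Z_T=\int e^{-U/T}\,dy,\qquad \pi_T(dy)=Z_T^{-1}e^{-U(y)/T}\,dy.$$

Section 3 shows that these objects are well defined. We write $\|\mu-\nu\|=\sup_D|\mu(D)-\nu(D)|$ for total variation distance, and $B(x,\eta)$ for an open Euclidean ball. With $\|W\|$ the operator norm, the constants in our estimates are

$$L=\|W\|+\tfrac52q,\qquad \ell=\sqrt{2NL/q},\qquad c_0=4L\ell^2=\frac{8NL^2}{q}.\tag{2}$$

We will prove the following.

**Fact 1.** For fixed $q$ and $T$, the distribution of $y(t)$ converges exponentially fast to $\pi_T$ (Theorem 4.3).

**Fact 2.** For fixed $T$ and $q\to\infty$, the measure $\pi_T$ concentrates on the grid, with weights proportional to $e^{H(x)/T}$ (Theorem 4.4).

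**Fact 3.** For fixed $q$ and $T(t)=c/\log t$ with $c>c_0$, the state $y(t)$ converges in probability to the set of global maximizers of $\mathcal H_q$ (Theorem 4.5).

We use Girsanov's theorem in the following form (Karatzas & Shreve, 1991, Section 3.5). If $\theta$ is bounded and progressively measurable on a finite time interval, then

$$\mathcal E(\theta)=\exp\Big(\int\theta\cdot dB-\frac12\int|\theta|^2\,dr\Big)$$

has mean $1$, and $B-\int\theta\,dr$ is a Brownian motion under the probability measure $\mathcal E(\theta)\,d\mathbb P$.

## 3 Elementary Properties of the Harmony Function

The first lemma says that the drift pulls distant states together very strongly.

**Lemma 3.1.** *For all $y,z\in\mathbb R^N$,*

$$z\cdot\big(\nabla\mathcal H_q(y+z)-\nabla\mathcal H_q(y)\big)\le L|z|^2\big(1-|z|^2/\ell^2\big).$$

*Proof.* Since $a^2(1-a)^2=\big((a-\frac12)^2-\frac14\big)^2$, we have

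$$-Q(y)=\frac12\sum_\rho\Big(\sum_\varphi y_{\varphi\rho}^2\Big)^2+\frac12\sum_{\varphi,\rho}\big(y_{\varphi\rho}-\tfrac12\big)^4-\frac54|y|^2+\text{an affine function}.\tag{3}$$

Consider $z\cdot(\nabla f(y+z)-\nabla f(y))$ for each term $f$ on the right. The first term is convex, so it contributes at least $0$. Because $(a-a')(a^3-a'^3)\ge\frac14(a-a')^4$, the second contributes at least $\frac12\sum z_{\varphi\rho}^4\ge|z|^4/(2N)$. The third contributes $-\frac52|z|^2$. Multiply by $-q$ and add $z^TWz\le\|W\||z|^2$. ∎

By (3), $\mathcal H_q(y)\le C-|y|^2$ for some constant $C$. Hence $\mathcal H_q$ attains its maximum, $Z_T$ is finite, and $\pi_T$ has moments of all orders.

Also, (1) has a unique solution for all time, for every schedule. Indeed, put $w(t)=\int_{t_0}^t\sqrt{2T}\,dB$ and $z=y-w$. Path by path, (1) becomes the locally Lipschitz equation $\dot z=\nabla\mathcal H_q(w+z)$. Lemma 3.1 gives $z\cdot\dot z\le L|z|^2+|z||\nabla\mathcal H_q(w)|$, and Gronwall's inequality rules out explosion.

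The second lemma is the crudest form of Laplace's method (cf. Hwang, 1980).

**Lemma 3.2.** *Let $V$ be continuous, with minimum $0$ and with $V(y)\to\infty$ as $|y|\to\infty$. Let $g>0$ be integrable, and let $\Omega$ be an open set containing $\{V=0\}$. Then there is a $\kappa>0$ such that the probability measure proportional to $ge^{-kV}dy$ gives mass $O(e^{-\kappa k})$ to the complement of $\Omega$ as $k\to\infty$.*

*Proof.* Choose $\kappa>0$ with $V\ge2\kappa$ outside $\Omega$. The mass in question is at most $e^{-2\kappa k}\int g$ divided by $e^{-\kappa k}\int_{\{V<\kappa\}}g$. ∎

## 4 Convergence Results for the GSC Dynamics

### 4.1 For any cooling schedule, a bound on the distance from equilibrium

In this subsection $q$ is fixed, $T$ is nonincreasing, and $t_0\le s<t$.

**Lemma 4.1 (Forgetting).** *For all probability measures $\mu$ and $\nu$,*

$$\|\mu P_{s,t}-\nu P_{s,t}\|\le2\exp\Big(-\frac L4(t-s)\,e^{-c_0/T(t)}\Big).$$

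*Proof.* Put $\delta=e^{-c_0/T(t)}$. Let $P$ be the transition kernel across a subinterval $[r_0,r_1]\subseteq[s,t]$ of length $2/L$. Fix states $x\ne x'$, and let $X$ solve (1) with $X(r_0)=x$. Path by path, solve

$$\dot z=\nabla\mathcal H_q(X+z)-\nabla\mathcal H_q(X)-u,\qquad u=2L\ell\,\frac z{|z|},\qquad z(r_0)=x'-x,$$

until $z$ reaches $0$, and put $z=u=0$ from then on. The equation is locally Lipschitz away from $z=0$, and its solution is adapted. While $z\neq0$, Lemma 3.1 shows that $v=|z|/\ell$ satisfies

$$\dot v\le L(v-v^3-2)\le-L(1+v^2),$$

where the second inequality amounts to $(v-1)^2(v+1)\ge0$. So $\arctan v$ starts below $\pi/2<2$ and falls at rate at least $L$. Hence $z(r_1)=0$.

Let $\theta=u/\sqrt{2T}$. The process $X+z$ starts at $x'$ and solves (1) with $B-\int\theta\,dr$ in place of $B$. It ends at $X(r_1)$. By Girsanov's theorem, for measurable $f$ with $0\le f\le1$,

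$$Pf(x')=\mathbb E\big[\mathcal E(\theta)f(X(r_1))\big].$$

Moreover,

$$\int_{r_0}^{r_1}|\theta|^2dr\le\frac2L\cdot\frac{(2L\ell)^2}{2T(t)}=\frac{c_0}{T(t)},\qquad\text{so}\qquad \mathbb E\big[\mathcal E(\theta)^2\big]=\mathbb E\big[\mathcal E(2\theta)\,e^{\int|\theta|^2dr}\big]\le\frac1\delta.$$

Write $p=Pf(x')\in[0,1]$. The Cauchy–Schwarz inequality gives $\delta p^2\le Pf(x)$, and therefore

$$Pf(x')-Pf(x)\le p-\delta p^2\le1-\delta(1-p+p^2)\le1-\delta/2.$$

By rescaling, $P$ multiplies the oscillation $\sup f-\inf f$ of any bounded measurable function by at most $e^{-\delta/2}$. No Markov kernel increases oscillation, and $[s,t]$ contains at least $L(t-s)/2-1$ consecutive subintervals of length $2/L$. Apply this to indicator functions and use $e^{1/2}<2$. ∎

**Lemma 4.2 (Domination).** *As measures, $Z_{T(s)}\,\pi_{T(s)}P_{s,t}\ge Z_{T(t)}\,\pi_{T(t)}$.*

Informally, holding the temperature fixed preserves $e^{-U/T}$, and lowering it can only decrease $e^{-U/T}$. The proof treats both effects at once by comparing cooling with heating.

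*Proof.* Consider two measures on continuous paths $\omega:[s,t]\to\mathbb R^N$. Under $\Lambda_T$, the starting point has Lebesgue measure and $d\omega=\sqrt{2T}\,dB$. Under $\Gamma_T$, the starting point has measure $e^{-\beta(s)U}dy$ and the path follows (1). Girsanov's theorem gives

$$\log\frac{d\Gamma_T}{d\Lambda_T}=-\beta(s)U(\omega(s))-\frac12\int_s^t\beta\,\nabla U(\omega)\cdot d\omega-\frac14\int_s^t\beta\,|\nabla U(\omega)|^2dr.$$

(For paths that stay in $B(0,n)$, truncate the drift outside that ball and use the bounded case. Then let $n\to\infty$, which loses no mass because (1) does not explode.) By Itô's formula,

$$d\big(\beta U(\omega)\big)=\beta\,\nabla U(\omega)\cdot d\omega+\big(\dot\beta\,U(\omega)+\Delta U(\omega)\big)dr.$$

Eliminating the stochastic integral, we find $d\Gamma_T/d\Lambda_T=e^{S+A}$, where

$$S=-\frac12\beta(s)U(\omega(s))-\frac12\beta(t)U(\omega(t))+\int_s^t\Big(\frac12\Delta U(\omega)-\frac\beta4|\nabla U(\omega)|^2\Big)dr,$$

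$$A=\frac12\int_s^t\dot\beta\,U(\omega)\,dr.$$

We have not yet used monotonicity, so the same formula holds for the heating schedule $T^*(r)=T(s+t-r)$.

Now reverse time by $r\mapsto s+t-r$. This carries $\Lambda_{T^*}$ to $\Lambda_T$, because the Gaussian transition densities are symmetric in their two spatial arguments. Reversing both the path and the schedule preserves $S$ and changes the sign of $A$. So the reversal of $\Gamma_{T^*}$ has density $e^{S-A}$ with respect to $\Lambda_T$. Since $\dot\beta\ge0$ and $U\ge0$, we have $e^{S+A}\ge e^{S-A}$. Thus for every Borel set $D$,

$$\Gamma_T\{\omega(t)\in D\}\ge\Gamma_{T^*}\{\omega(s)\in D\}=\int_De^{-\beta(t)U}dy.$$

This is the assertion. ∎

If probability measures satisfy $\nu\ge a\nu'$ with $0\le a\le1$, then $\|\nu-\nu'\|\le1-a$. So Lemma 4.2 gives

$$\|\pi_{T(s)}P_{s,t}-\pi_{T(t)}\|\le1-\frac{Z_{T(t)}}{Z_{T(s)}}=\int\big(1-e^{-(\beta(t)-\beta(s))U}\big)\,d\pi_{T(s)}\le\big(\beta(t)-\beta(s)\big)\int U\,d\pi_{T(s)}.$$

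The last integral is at most $m=\int U\,d\pi_{T(t_0)}$, since the derivative of $\int U\,d\pi_{1/\beta}$ in $\beta$ is minus the variance of $U$. Combining this with Lemma 4.1 for $\nu=\pi_{T(s)}$, we obtain, for every probability measure $\mu$,

$$\boxed{\;\|\mu P_{s,t}-\pi_{T(t)}\|\le2\exp\Big(-\frac L4(t-s)\,e^{-c_0/T(t)}\Big)+m\Big(\frac1{T(t)}-\frac1{T(s)}\Big).\;}\tag{4}$$

### 4.2 For fixed $q$ and $T$, exponential approach to equilibrium

**Theorem 4.3** (TSC, Theorem 4.1). *For constant $q,T>0$, the solution of (1) exists for all time and has $\pi_T$ as its unique invariant probability measure. Its distribution converges to $\pi_T$ exponentially fast in total variation, uniformly in the initial distribution.*

*Proof.* Existence was shown in Section 3. For constant $T$ the two measures in Lemma 4.2 have the same total mass, so they are equal and $\pi_T$ is invariant. The last term of (4) vanishes, which gives the convergence and hence the uniqueness. ∎

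### 4.3 For fixed $T$ and $q\to\infty$, Boltzmann weights on the grid

Here we write $\pi_{q,T}$ to show the dependence on $q$. The wells of $Q$ at the grid points are congruent, so their integrals cancel and need not be evaluated.

**Theorem 4.4** (TSC, Theorem 4.2). *For $T>0$, $0<\eta\le\frac12$ and $x\in\mathcal G$,*

$$\lim_{q\to\infty}\pi_{q,T}(B(x,\eta))=p(x):=\frac{e^{H(x)/T}}{\sum_{x'\in\mathcal G}e^{H(x')/T}}.$$

*The mass outside the union of these balls tends to $0$.*

*Proof.* The balls are disjoint, since grid points are at least $\sqrt2$ apart. For $0<\epsilon\le\eta$ let $\Omega_\epsilon=\bigcup_{x\in\mathcal G}B(x,\epsilon)$. Lemma 3.2, with $g=e^{\mathcal H_1/T}$, $V=-Q/T$ and $k=q-1$, shows that $\pi_{q,T}(\Omega_\epsilon)\to1$. This proves the last assertion, and shows that the mass of $B(x,\eta)\setminus B(x,\epsilon)$ tends to $0$.

Permuting the fillers separately within each role is an isometry that preserves $Q$. Such permutations take any grid point to any other, so $\int_{B(x,\epsilon)}e^{qQ/T}dy$ is the same for all $x\in\mathcal G$. On $B(x,\epsilon)$ we have $|H-H(x)|\le K\epsilon$, with $K$ independent of $x$, $\epsilon$ and $q$. Consequently

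$$e^{-2K\epsilon/T}p(x)\le\frac{\pi_{q,T}(B(x,\epsilon))}{\pi_{q,T}(\Omega_\epsilon)}\le e^{2K\epsilon/T}p(x).$$

Let $q\to\infty$ and then $\epsilon\to0$. ∎

### 4.4 For fixed $q$ and $T\to0$, convergence to the global maximum

We come to the main theorem. Let $\mathcal M_q$ be the set of global maximizers of $\mathcal H_q$.

**Theorem 4.5** (TSC, Theorem 4.4). *Let $q>0$, let $c>c_0$ with $c_0$ as in (2), and let $T(t)=c/\log t$ for $t\ge t_0>1$. For every $\eta>0$ there are $C,\alpha>0$ such that, for every initial distribution,*

$$\mathbb P\big(\operatorname{dist}(y(t),\mathcal M_q)\ge\eta\big)\le Ct^{-\alpha}\qquad(t\ge t_0).$$

*In particular, if $\mathcal H_q$ has a unique global maximizer $y_q$, then $y(t)\to y_q$ in probability.*

*Proof.* It is enough to consider large $t$. Choose $\gamma$ with $c_0/c<\gamma<1$. Apply (4) with $s=t-t^\gamma$ and with $\mu$ the distribution of $y(s)$:

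$$\|\operatorname{Law}(y(t))-\pi_{T(t)}\|\le2\exp\Big(-\frac L4\,t^{\gamma-c_0/c}\Big)+\frac mc\log\frac t{t-t^\gamma}=O(t^{\gamma-1}).$$

By Lemma 3.2, with $g=e^{-U}$, $V=U$ and $k=\beta(t)-1$, the measure $\pi_{T(t)}$ gives mass $O(t^{-\kappa/c})$ to the states at distance at least $\eta$ from $\mathcal M_q$. Take $\alpha=\min(1-\gamma,\kappa/c)$. ∎

TSC describe this convergence as holding "with probability 1". The theorem of Chiang et al. (1987) that they invoke gives weak convergence to a point mass, which is convergence in probability. That is also all that their later argument uses. The next result shows that the almost-sure reading cannot be proved, and gives a correct almost-sure statement in its place. Both phenomena are familiar in annealing; see Fournier and Tardif (2021, Section 1.3) for the first, and Gantert (1990) for laws of large numbers for annealing chains.

**Proposition 4.6.** *Let $T(t)=c/\log t$, and suppose $\mathcal H_q$ has a unique global maximizer $y_q$.*

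1. *For every $c>0$, the event $\{y(t)\to y_q\}$ has probability $0$.*
2. *For $c>c_0$ and $\eta>0$, with probability $1$, the fraction of $[t_0,t]$ spent outside $B(y_q,\eta)$ tends to $0$.*

*Proof.* For integers $n\ge t_0$ let

$$\xi_n=\int_n^{n+1}\sqrt{2T}\,dB=y(n+1)-y(n)-\int_n^{n+1}\nabla\mathcal H_q(y)\,dr.$$

If $y(t)\to y_q$, then $\xi_n\to0$, because $\nabla\mathcal H_q(y_q)=0$. But the $\xi_n$ are independent centered Gaussian vectors whose coordinates have variance at least $2c/\log(n+1)$. Hence $\mathbb P(|\xi_n|\ge\sqrt c)\ge n^{-1/4+o(1)}$. By the second Borel–Cantelli lemma, almost surely $|\xi_n|\ge\sqrt c$ infinitely often. This proves 1.

For 2, let $I(r)$ be the indicator of $y(r)\notin B(y_q,\eta)$. By Theorem 4.5, $\int_{t_0}^\infty I(r)\,dr/r$ has finite mean, so it is almost surely finite. When it is finite, dominated convergence gives $t^{-1}\int_{t_0}^tI(r)\,dr\to0$. ∎

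## 5 Reaching the optimal grid point in finite time

The finite-time guarantee of TSC now follows by compactness.

**Corollary 5.1.** *Suppose $x^*$ is the unique maximizer of $H$ on $\mathcal G$, and let $\eta,\epsilon>0$. For all sufficiently large $q$, under the schedule of Theorem 4.5, there is a finite time $t_{\rm end}$ such that $\mathbb P\big(y(t_{\rm end})\in B(x^*,\eta)\big)\ge1-\epsilon$ for every initial distribution.*

*Proof.* If $q\ge1$ and $y\in\mathcal M_q$, then

$$H(x^*)\le\mathcal H_q(y)\le\mathcal H_1(y)\le H(y).$$

So these maximizers all lie in the compact set $\{\mathcal H_1\ge H(x^*)\}$, and they satisfy $0\le-Q(y)\le(H(y)-H(x^*))/q=O(1/q)$. Any limit point of them as $q\to\infty$ is therefore a grid point with $H\ge H(x^*)$, and must be $x^*$. Thus $\mathcal M_q\subset B(x^*,\eta/2)$ for large $q$. Apply Theorem 4.5 with $\eta/2$ in place of $\eta$. ∎

## 6 Discussion

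Inequality (4) accounts for both the fixed-temperature and the annealing behavior of GSC. Its first term measures what is remembered of the initial state, and its second measures how far the temperature has moved in the meantime. Logarithmic cooling with $c>c_0$ makes both small.

The constant in (2) satisfies $c_0\sim50Nq$ as $q\to\infty$. A cooling constant linear in $q$ is therefore sufficient, in agreement with the informal barrier estimate of TSC.

The proof is short partly because it uses the structure of GSC. Uniform forgetting comes from the quartic term in Lemma 3.1, so we do not recover the general annealing theorems for slowly growing potentials. Nor do we recover the optimal threshold for $c$, which is a critical barrier height (Holley et al., 1989; Fournier & Tardif, 2021). Neither is part of the theorem of TSC. Lemma 4.2, on the other hand, uses only smoothness, integrability, non-explosion and $U\ge0$, so it can be paired with any other estimate of forgetting.
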